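# Pulse-Based Synchronization under Random Delays and Stealthy Attacks: Convergence Rates and the Price of Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether pulse-coupled oscillators can synchronize exactly when stealthy Byzantine attackers hide their pulses inside random propagation delays, and how long this takes. We assume drift-free clocks, independent bounded delays of known mean, and at most $M$ attackers in each neighborhood. The initial phase spread plus the maximal delay is at most a quarter period. On every $(2M+1)$-robust network, a new mechanism reaches error $\varepsilon$ in $O(\varepsilon^{-(4M+2)})$ periods with any prescribed confidence, and it can drive the error to zero. If the attackers are independent and stationary, $O(\varepsilon^{-(2M+4)})$ periods suffice on large networks of $N$ oscillators with degree at least $\lfloor 2N/3\rfloor$. For smooth delay densities, on networks satisfying a simple neighborhood condition, both exponents are optimal among all mechanisms that leave a synchronized network undisturbed. Pulses carrying sender labels would need only $O(\varepsilon^{-2})$ periods.

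**Index Terms:** Pulse-Coupled Oscillators, Random Delays, Stealthy Byzantine Attacks, Collusion.

## I. Introduction

Pulse-coupled oscillators (PCOs) synchronize through identical signals that carry neither content nor a sender's name [2]. Wang and Wang [1] showed that a cut-off rule synchronizes dense PCO networks despite stealthy Byzantine attackers, whose pulses are more than half a period apart. Their rule preserves the free-running period, and their guarantee covers twice as many attackers when these do not collude. Later results allow arbitrary initial phases [3], or robust graphs and unequal frequencies [4].

These guarantees, however, assume that pulses arrive instantly. The simulations of [1] treat random delays without attackers, where a residual error is reported, and attackers without delays. Convergence under random delays is proved in [5] for attack-free networks. The scheme of [6] handles faults, drift and adversarial delays on complete graphs, with a nonzero final precision. When delays are random, one would like to average them away. But a receiver cannot average each neighbor's pulses separately, because it does not know who sent which.

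This paper determines what that ignorance costs. Under the timing assumptions of Sec. II, we obtain three results.

1. On $(2M+1)$-robust graphs, which include all graphs covered by the attack theorems of [1], error $\varepsilon$ is reached in $O(\varepsilon^{-(4M+2)})$ periods against colluding attackers. The error can also be driven to zero.
2. On large graphs of degree at least $\lfloor 2N/3\rfloor$, the exponent drops to $2M+4$ against independent, stationary attackers.
3. Matching lower bounds hold for smooth delay densities, on graphs satisfying a neighborhood condition, for every mechanism that leaves a synchronized network undisturbed.

Thus $M$ colluding attackers produce the same exponent as $2M-1$ non-colluding ones. The factor of two in [1] compares sufficient conditions, whereas this one compares optimal rates. Our notion of collusion concerns shared randomness and planning, and that of [1] concerns shared phase information.

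Several tools are borrowed. The contraction argument on robust graphs is from [7], and the midpoint update appears in [4]. Estimating invariant polynomials and proving lower bounds by moment matching are standard in mixture estimation and orbit recovery [8], [9], [10]. Exponents of the form $4M+2$ occur in [8], [9], where the number of mixture components is bounded. Here the attackers may use any law, and only their number in each round is bounded. That bound also distinguishes our problem from mean-shift contamination of independent samples [11], [12]. Lemma 2 uses classical total positivity [13]. Lemma 4 is related to the order barrier for rational approximation with real poles [14].

Sec. II presents the mechanism and Sec. III the attack model. Secs. IV and V treat colluding and non-colluding attackers. Sec. VI proves the lower bounds.

## II. A Pulse-Based Mechanism for Random Delays

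Let $G$ be an undirected graph on $N$ oscillators, with degrees $d(i)$ and $d=\min_i d(i)$. It is *$r$-robust* if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $r$ neighbors outside that set [7]. Throughout, $M\ge1$.

A $(2M+1)$-robust graph has $d\ge 2M+1$, as a singleton and its complement show. Any graph with $d\ge\lfloor N/2\rfloor+2M$ is $(2M+1)$-robust, as the smaller of the two sets shows.

Time is measured in free-running periods, and clocks do not drift. Every pulse reaches each neighbor after its own delay. The delays are independent, with a density $g$ on $[0,\tau]$ and known mean $\mu$. A receiver observes arrival times and nothing else.

Legitimate oscillator $i$ fires at times $k+\theta_i(k)$, $k=0,1,\dots$, and we call $\theta_i(k)$ its *offset*. It measures time from its own first firing and has no other time reference. *Round* $k$ is the interval $[k-\frac12,k+\frac12)$. The length of the containing arc is
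$$\delta(k)=\max_i\theta_i(k)-\min_i\theta_i(k),$$
taken over legitimate oscillators. For a known $\Delta_0>0$, we assume
$$|\theta_i(0)|\le\Delta_0/2,\qquad \Delta_0+\tau\le 1/4. \tag{1}$$

For a real vector $y$, write
$$L_y(z)=\prod_j(1+y_jz).$$
This polynomial does not depend on the order of the entries, and it is affine in each of them. It can therefore be computed without sender labels, and independent centered noise does not bias it.

The mechanism runs in stages from round 1 on. All oscillators use the same schedule of stage parameters: a scale $\Delta\le\Delta_0$, a tolerance $\eta$, and a length $K$. Put $\Lambda=\sum_{j=0}^{2M+1}N^j$.

---

**Polynomial Averaging Mechanism (Mechanism 1), one stage at oscillator $i$:**

1. Keep the offset fixed for $K$ rounds. Around each own firing time $t$, record the pulses arriving in the window $[t-\Delta_0,\,t+\Delta_0+\tau]$. An arrival at time $t'$ gives the number $\xi=t'-t-\mu$.
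2. Let $S(z)$ be the average of $\prod(1+\xi z)$ over the $K$ windows.
3. Put $n=d(i)-M$. Call $y\in[-\Delta,\Delta]^n$ *plausible* if the coefficients of $z^{M+1},\dots,z^{2M+1}$ in the power series $S/L_y$ have absolute value at most $\Lambda\eta$.
4. Over all plausible $y$, compute
$$u^+=\min_y\max(0,y_1,\dots,y_n),\qquad u^-=\max_y\min(0,y_1,\dots,y_n).$$
Half a period after the last firing of the stage, add $(u^++u^-)/2$ to the offset. If no $y$ is plausible, leave the offset unchanged.

---

## III. Stealthy Byzantine Attacks with and without Collusion

Every legitimate oscillator has at most $M$ attackers among its neighbors. As in [1], consecutive pulses of an attacker are more than half a period apart. Attackers know the graph, the mechanism and all current phases. They do not observe the delays on links between legitimate oscillators.

*Colluding* attackers may share randomness and follow any time-varying plan. *Non-colluding* attackers are independent and stationary: while the legitimate offsets stay unchanged, each attacker chooses its firing times in every round by a fresh, private repetition of one random experiment. This includes attackers that fire periodically, as in [15]. Stationarity is required because a schedule agreed in advance can substitute for shared randomness.

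The following is a probabilistic version of the requirement in [1] that attacks must not affect a synchronized network.

**Definition 1.** A mechanism is *$\beta$-stable* against a class of attacks if the following holds under every attack in the class. When all legitimate oscillators start with the same offset, with probability at least $1-\beta$ none of them ever changes its offset.

We first identify what attackers can do to $S$. Call a stage *accurate* if the following holds for every legitimate $i$ and every vector $x=(\theta_j-\theta_i)_j$ formed from $n=d(i)-M$ legitimate neighbors. There is a real polynomial $A$ with $A(0)=1$ and $\deg A\le M$ such that
$$\big|[z^j](S-L_xA)\big|\le\eta\qquad(0\le j\le 2M+1). \tag{2}$$

**Lemma 1.** Suppose $d\ge2M+1$ and a stage starts with all legitimate offsets in $[-\Delta_0/2,\Delta_0/2]$. If
$$K=\lceil 2\cdot4^N\eta^{-2}\ln(2N^2/\beta')\rceil, \tag{3}$$
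then the stage is accurate with probability at least $1-\beta'$. For non-colluding attackers, the same holds with $A=L_a$ for some $a\in[-1,1]^M$.

*Proof.* Each window contains exactly one pulse from each legitimate neighbor, namely the pulse of the same round. A pulse arriving in a window was sent within an interval of length $2\Delta_0+2\tau\le\frac12$, which lies inside that round. So each attacker contributes at most one pulse. All $|\xi|\le\frac14$, and the coefficients of each product are bounded by $2^N$.

Since $2\Delta_0+\tau\le\frac12$, no legitimate phase jumps before all windows of the stage have closed. The attack arrivals in these windows are therefore independent of the stage's delays between legitimate oscillators. Condition on those arrivals. The legitimate variables $\xi$ are then independent, with means $\theta_j-\theta_i$.

Hence $\mathbb ES$ is the product of $\prod_j(1+(\theta_j-\theta_i)z)$, over legitimate neighbors, and a polynomial with constant term 1 whose degree is at most the number of attacking neighbors. Moving the legitimate factors not in $x$ into the second polynomial gives $\mathbb ES=L_xA$ with $\deg A\le M$.

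For non-colluding attackers, do not condition on the attack arrivals. Set $\xi=0$ for an attacker with no pulse in the window. The rounds are independent and identically distributed, and the $d(i)$ variables of a round are independent. So $\mathbb ES=L_xL_a$, where $a$ lists the means of the remaining $M$ variables.

In both cases, Hoeffding's inequality bounds the probability that a given coefficient deviates by more than $\eta$ by $2\exp(-K\eta^2/(2\cdot4^N))$. At most $N^2$ coefficients are involved. ∎

**Remark 1.** Independent attackers multiply the legitimate polynomial by a real-rooted factor. Colluding attackers multiply it by an average of real-rooted polynomials, which can have complex roots. This is the source of the two exponents.

## IV. Synchronization under Colluding Attacks

For $x,y\in\mathbb R^n$, write $L_x/L_y=\sum_j\rho_jz^j$ and define the Hankel matrix
$$H_m(x,y)=(\rho_{r+s+1})_{0\le r,s<m}.$$

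**Lemma 2.** Let $\gamma>0$. Suppose all entries of $y$ are at most $c$, all entries of $x$ are at least $c$, and $m$ entries of $x$ are at least $c+\gamma$. Then $|\det H_m(x,y)|\ge\gamma^{m^2}$. The same bound holds for $H_m(-x,-y)$.

*Proof.* Negating $x$ and $y$ multiplies $\rho_j$ by $(-1)^j$, which preserves $|\det H_m|$. Next, over a large circle,
$$\rho_{r+s+1}=\frac1{2\pi \mathrm i}\oint w^rw^s\prod_j\frac{w+x_j}{w+y_j}\,dw.$$
A common shift of $x$ and $y$ thus amounts to a unitriangular change of the basis $1,w,\dots,w^{m-1}$. So we may take $c=0$.

Put $\rho_j=0$ for $j<0$. After its columns are reversed, $H_m$ is the submatrix of $(\rho_{r-s})_{0\le r,s<2m}$ with rows $m,\dots,2m-1$ and columns $0,\dots,m-1$. This Toeplitz matrix is the product of the Toeplitz matrices of the series $1+x_jz$ and $1/(1-|y_j|z)$. Each factor is lower unitriangular and is a product of nonnegative bidiagonal matrices, so all its minors are nonnegative.

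The Cauchy–Binet formula expresses our minor as a sum of nonnegative terms, indexed by chains of index sets. Take the chain of blocks of $m$ consecutive indices that drops by one at each of $m$ factors with $x_j\ge\gamma$, and otherwise stays fixed. Each drop contributes $x_j^m$, and every other factor contributes 1. This term is at least $\gamma^{m^2}$. ∎

We next show that an accurate stage is safe and makes progress. Write $\theta_i^+$ for the offset after the stage.

**Lemma 3.** For each $\gamma\in(0,1]$ there are $\kappa(\gamma)\in(0,\gamma]$ and $\eta_0(\gamma)>0$, depending only on $\gamma,N,M$, with the following property. Suppose $d\ge2M+1$, all legitimate offsets lie in $[\alpha,\alpha+\Delta]$, and the stage is accurate. Then, for every legitimate $i$:

a) With extrema taken over legitimate oscillators,
$$\tfrac12\big(\theta_i+\min_j\theta_j\big)\le\theta_i^+\le\tfrac12\big(\theta_i+\max_j\theta_j\big).$$

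b) If $\eta\le\eta_0(\gamma)\Delta^{2M+1}$ and $i$ has $M+1$ legitimate neighbors with offsets at least $\alpha+\gamma\Delta$, then $\theta_i^+\ge\alpha+\kappa(\gamma)\Delta/2$. The mirror statement holds at the upper end of the interval.

*Proof.* For $y\in[-\Delta,\Delta]^n$, the coefficient of $z^j$ in $1/L_y$ has absolute value at most $N^j$. By (2), the coefficients of $S/L_y$ and $(L_x/L_y)A$ therefore differ by at most $\Lambda\eta$ up to order $2M+1$.

Taking $y=x$ shows that $x$ is plausible. Hence
$$\min_j\theta_j\le\theta_i+u^-\le\theta_i\le\theta_i+u^+\le\max_j\theta_j,$$
which gives a).

For b), choose $x$ to include the $M+1$ given neighbors, as is possible because $n\ge M+1$. Let $y$ be plausible. The coefficients of orders $M+1,\dots,2M+1$ in $(L_x/L_y)A$ are then at most $2\Lambda\eta$ in absolute value.

Put $x'=x/\Delta$, $y'=y/\Delta$ and $A(z/\Delta)=\sum_j A_j'z^j$. Substituting $z/\Delta$ for $z$ gives
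$$\big\|H_{M+1}(x',y')\,(A_M',\dots,A_1',1)^{\mathsf T}\big\|_\infty\le 2\Lambda\eta\,\Delta^{-(2M+1)}.$$
The matrix has bounded entries, and the last entry of the vector is 1. Cramer's rule yields
$$|\det H_{M+1}(x',y')|\le C_1\eta_0(\gamma), \tag{4}$$
where $C_1$ depends only on $N,M$. No bound on the $A_j'$ is needed.

Let $c=(\alpha-\theta_i)/\Delta\in[-1,0]$, and suppose that all $y_j'\le c+\kappa$. Replacing each $y'_j$ by $\min(y_j',c)$ moves it by at most $\kappa$ and produces a pair covered by Lemma 2. By uniform continuity on $[-1,1]^{2n}$, a sufficiently small $\kappa=\kappa(\gamma)$ gives
$$|\det H_{M+1}(x',y')|\ge\tfrac12\gamma^{(M+1)^2}.$$
This contradicts (4) if we set $\eta_0(\gamma)=\gamma^{(M+1)^2}/(3C_1)$.

Every plausible $y$ thus has an entry above $(c+\kappa)\Delta$, so $\theta_i+u^+\ge\alpha+\kappa\Delta$. Together with $\theta_i+u^-\ge\alpha$, this proves the claim. The mirror statement follows in the same way from the last sentence of Lemma 2. ∎

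**Theorem 1.** Let $G$ be $(2M+1)$-robust, assume (1), and let $0<\beta<1$ and $0<\varepsilon<\Delta_0$. There is a schedule, depending only on $N,M,\Delta_0,\beta,\varepsilon$, under which Mechanism 1 is $\beta$-stable against colluding attacks. Under every such attack, with probability at least $1-\beta$, the length $\delta(k)$ is non-increasing and
$$\delta(k)\le\varepsilon\quad\text{for all }k\ge C\varepsilon^{-(4M+2)},$$
where $C=C(N,M,\beta)$.

*Proof.* Part I shows that $N$ accurate stages contract the containing arc. Part II constructs the schedule.

*Part I (Contraction).* Set $\gamma_0=\frac12$, $\gamma_{s+1}=\kappa(\gamma_s)/2$ and $q=1-\gamma_N$. Suppose the legitimate offsets lie in $[\alpha,\alpha+\Delta]$. Consider $N$ accurate stages with scale $\Delta$ and tolerance $\eta=\eta_0(\gamma_N)\Delta^{2M+1}$. By Lemma 3a), the offsets stay in this interval.

After $s$ stages, define the disjoint sets of legitimate oscillators
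$$U_s=\{i:\theta_i<\alpha+\gamma_s\Delta\},\qquad W_s=\{i:\theta_i>\alpha+(1-\gamma_s)\Delta\}.$$
Since $\gamma_{s+1}\le\gamma_s/2$, Lemma 3a) gives $U_{s+1}\subseteq U_s$ and $W_{s+1}\subseteq W_s$.

If both sets are nonempty, one of them has a member with $2M+1$ neighbors outside it. At least $M+1$ of these neighbors are legitimate. Since $\eta_0$ is increasing, Lemma 3b) applies, and that member leaves its set in the next stage. So $U_N$ or $W_N$ is empty, and the offsets then lie in an interval of length $q\Delta$.

*Part II (Schedule).* Let $\Delta_\ell=q^\ell\Delta_0$, and let $J$ be the least index with $\Delta_J\le\varepsilon$. For each level $\ell<J$, run the $N$ stages of Part I at scale $\Delta_\ell$, using (3) with $\beta'=\beta2^{-(J-\ell)}/N$. Afterwards keep all offsets fixed.

By Lemma 1 and induction, all stages are accurate with probability at least $1-\beta$. On that event, Lemma 3a) shows that the ranges of the offsets are nested. This gives both monotonicity and stability.

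Level $\ell$ lasts $O((J-\ell)\Delta_\ell^{-(4M+2)})$ rounds, and $\Delta_\ell>\varepsilon q^{-(J-1-\ell)}$. The total duration is therefore
$$O\Big(\varepsilon^{-(4M+2)}\sum_{j\ge1}j\,q^{(4M+2)(j-1)}\Big)=O(\varepsilon^{-(4M+2)}).\qquad∎$$

**Corollary 1.** Under the same assumptions, there is a single $\beta$-stable schedule with the following property. With probability at least $1-\beta$, all legitimate offsets converge to a common limit within their initial range, and
$$\delta(k)=O\big((\ln\ln k/k)^{1/(4M+2)}\big).$$

*Proof.* Run all levels $\ell\ge0$, with $\beta'=\beta/(N(\ell+1)(\ell+2))$. When every stage is accurate, the ranges are nested and $\delta(k)\le\Delta_\ell$ during level $\ell$. For a round $k$ in that level, $k=O(\Delta_\ell^{-(4M+2)}\ln(\ell+2))$. Level lengths grow at least geometrically, so $\ell=O(\ln k)$. ∎

**Remark 2.** With sender labels, each legitimate neighbor's offset can be estimated to within $\eta$ in $O(\eta^{-2})$ rounds. Let $u^+$ be the positive part of the $(M+1)$th largest estimated relative offset minus $\eta$, and define $u^-$ symmetrically. The conclusions of Lemma 3 then hold with $\kappa=\gamma/2$ whenever $\eta\le\gamma\Delta/4$. The same proof gives time $O(\varepsilon^{-2})$ for every $M$.

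## V. Faster Synchronization when Attackers Do Not Collude

When the attackers' factor is real-rooted, fewer coefficients are needed.

---

**Polynomial Averaging Mechanism (Mechanism 2), one stage at oscillator $i$:**

1. Compute $S$ as in Mechanism 1, and put $n=d(i)-M$.
2. Call $y\in[-\Delta,\Delta]^n$ *plausible* if, for some $b\in[-1,1]^M$, the coefficients of $S-L_yL_b$ up to order $M+2$ have absolute value at most $\eta$.
3. Let $I$ be the smallest interval containing the means of all plausible $y$. Half a period after the last firing of the stage, add to the offset the point of $I$ nearest to zero. If no $y$ is plausible, leave the offset unchanged.

---

Write $p_j$ for the sum of the $j$th powers of the entries of a vector.

**Lemma 4.** Let $x,y\in[-1,1]^n$ and $a,b\in\mathbb R^M$ satisfy $|p_j(x,a)-p_j(y,b)|\le1$ for $1\le j\le M+2$. Then
$$|p_1(x)-p_1(y)|\le C_M\sqrt n,\qquad C_M=2^{M+1}(2M+3).$$

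*Proof.* Let $D_0(s)$ be the number of entries of $x$ above $s$ minus the number of entries of $y$ above $s$. Define $D_1$ likewise from $a$ and $b$.

The function $D_0$ is supported in $[-1,1]$, satisfies $|D_0|\le n$, and has integral $\sigma=p_1(x)-p_1(y)$. The function $D_1$ is integer-valued and compactly supported, with $|D_1|\le M$ and total variation at most $2M$. The hypothesis gives
$$\Big|\int s^j(D_0+D_1)\,ds\Big|\le1\qquad(0\le j\le M+1). \tag{5}$$

Put $R=\sqrt n$. Ignoring its zeros, let $D_1$ have $c_-$ maximal runs of constant sign on $(-\infty,-R)$ and $c_+$ on $(R,\infty)$. On each side, the outermost run costs variation at least 1, and each further run at least 2. Thus $(2c_--1)+(2c_+-1)\le2M$, that is, $c_-+c_+\le M+1$.

Define a polynomial $f$ with $f(0)=1$ by placing a simple root between consecutive runs on each side. Add a root at $-R$ or $R$ when the innermost run on that side is negative. Then $\deg f\le M+1$, all roots have modulus at least $R$, and $fD_1\ge0$ outside $[-R,R]$.

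The product form of $f$ gives three bounds. Its coefficients have absolute sum at most $2^{M+1}$. On $[-R,R]$ we have $|f|\le2^{M+1}$. On $[-1,1]$ we have $|f-1|\le2^{M+1}/R$. By (5),
$$2^{M+1}\ge\int f\,(D_0+D_1)\ge\sigma-2^{M+1}\frac{2n}R-2^{M+1}\cdot2RM.$$
So $\sigma\le C_M\sqrt n$. Exchanging the two configurations bounds $-\sigma$. ∎

**Theorem 2.** For every $M$ there is $N_0(M)$ such that the following holds whenever $N\ge N_0(M)$, $d\ge\lfloor2N/3\rfloor$ and (1) is satisfied. Against non-colluding attackers, Mechanism 2 satisfies the conclusions of Theorem 1 and Corollary 1 with $2M+4$ in place of $4M+2$.

*Proof.* Suppose the legitimate offsets span at most $\Delta$ and the stage is accurate with $A=L_a$. For each legitimate $i$, fix $n$ legitimate neighbors with relative offsets $x$. Then $x$ is plausible. The correction lies between zero and the mean of $x$, so the new offset stays within the old range.

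Let $y$ be plausible, with witness $b$. The coefficients of $L_xL_a$ and $L_yL_b$ differ by at most $2\eta$ up to order $M+2$. By Newton's identities, their power sums up to that order differ by at most $C_2\eta$, where $C_2=C_2(N,M)$.

Choose $\eta=\Delta^{M+2}/C_2$, divide all entries by $\Delta$, and apply Lemma 4. The new offset of $i$ is within $C_M\Delta/\sqrt{d-M}$ of the mean offset of its chosen neighbors.

Any two chosen neighbor sets share at least $2(d-M)-N\ge N/3-2M-2$ members. Each shared member has weight at least $1/N$ in both means. The new offsets therefore span at most
$$\Big(\frac23+\frac{2M+2}N+\frac{2C_M}{\sqrt{d-M}}\Big)\Delta\le\frac34\Delta$$
once $N$ is large enough.

Use the schedules of Sec. IV with $q=\frac34$ and one stage per level. By (3), a stage now lasts $O(\Delta^{-(2M+4)}\ln(2/\beta'))$ rounds, and the same summations finish the proof. ∎

## VI. Lower Bounds for All Stable Mechanisms

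In this section, a mechanism is any rule by which each oscillator chooses its firing times from its own clock, past arrivals and private randomness. The rule may depend on $G$, $g$, $\varepsilon$ and the oscillator's position in $G$. We use two conditions.

**Condition S (smooth delays).** With $p=4M+2$, the density $g$ belongs to $C^{2M+1}(\mathbb R)$ and satisfies $|g^{(j)}|\le Cg^{1-j/p}$ for $1\le j\le2M+1$.

Densities proportional to $(s(\tau-s))^{p}$ or $\exp(-1/(s(\tau-s)))$ on $(0,\tau)$ qualify. The uniform density does not, although Theorems 1 and 2 cover it.

**Condition V (an exposed oscillator).** Some vertex $v$ with $d(v)\ge2M+1$ has a set $F$ of $M$ neighbors such that no other vertex is adjacent to all of $F\cup\{v\}$.

We first construct attacks that hide a common shift of $n$ legitimate pulses. Write $0^n$ and $1^n$ for the constant vectors.

**Lemma 5.** Let $n\ge M+1$.

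a) There are bounded random vectors $a,b\in\mathbb R^M$ such that $\mathbb EP(0^n,a)=\mathbb EP(1^n,b)$ for every symmetric polynomial $P$ of degree at most $2M$.

b) There are deterministic $a,b\in\mathbb R^M$ such that $P(0^n,a)=P(1^n,b)$ for every symmetric polynomial $P$ of degree at most $M+1$.

*Proof of a).* By Lemma 2, the symmetric matrix $H=H_{M+1}(1^n,0^n)$ has nonzero leading principal minors. So $H=U^{\mathsf T}DU$, with $U$ upper unitriangular and $D$ diagonal.

Given $w_1,\dots,w_M$, define $B(z)=1+\sum_{j=1}^MB_jz^j$ by
$$U(B_M,\dots,B_1,1)^{\mathsf T}=(w_M,\dots,w_1,1)^{\mathsf T}.$$
Write $(1+z)^nB(z)=\sum_jE_jz^j$, and put $A(z)=\sum_{j\le M}E_jz^j$. Then
$$(E_{M+1},\dots,E_{2M+1})^{\mathsf T}=U^{\mathsf T}D\,(w_M,\dots,w_1,1)^{\mathsf T}.$$
Triangularity gives two facts:

- For $1\le j\le M$, each of $B_j$ and $E_j$ equals $w_j$ plus an affine function of $w_1,\dots,w_{j-1}$.
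- For $0\le r<M$, the coefficient $E_{M+1+r}$ is a linear combination of $w_{M-r},\dots,w_M$.

Choose $w_j=\pm R^{c_j}$ with independent fair signs, where $c_j=\sum_{l=1}^j(M+1-l)$ and $R$ is large. The $j$th coefficients of $A$ and $B$ both have modulus $(1+o(1))R^{c_j}$.

For $0\le j\le M$, the term of degree $j$ dominates all others on the circle $|z|=R^{j-M-1/2}$. Indeed, the exponent of $R$ changes by $j+\frac12-l$ from term $l-1$ to term $l$. By Rouché's theorem, each of $A$ and $B$ has exactly one zero between consecutive circles. That zero is real, since the coefficients are real. Fixing a large $R$, we obtain $A=L_a$ and $B=L_b$ for real random vectors $a,b$ with finitely many values.

It suffices to check products of elementary symmetric polynomials $e_j$ whose indices sum to at most $2M$. We have $e_j(1^n,b)=E_j$ for all $j$. Also $e_j(0^n,a)$ equals $E_j$ for $j\le M$ and zero otherwise. Products with all indices at most $M$ therefore agree.

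Any other product has one index $M+1+r$ with $0\le r<M$, and its remaining indices are at most $M-1-r$. It vanishes at $(0^n,a)$. At $(1^n,b)$, it is a linear combination of $w_{M-r},\dots,w_M$ multiplied by a function of $w_1,\dots,w_{M-1-r}$. Its expectation is zero.

*Proof of b).* Let $\Pi(s)=\prod_{m=2}^M(s-m)$, and let $\ell_2,\dots,\ell_M$ be the Lagrange polynomials of the nodes $2,\dots,M$. For $M=1$, take $\Pi=1$ and no $\ell_m$. Define polynomials vanishing at zero by
$$\psi_0'=\Pi,\qquad\psi_1'=s\Pi,\qquad\psi_m'=s^2\ell_m\quad(2\le m\le M).$$
Evaluation at the nodes shows that these derivatives are linearly independent. So $1,\psi_0,\dots,\psi_M$ span all polynomials of degree at most $M+1$.

Consider the vectors
$$X=(0^n,\ hu,\ 2,\dots,M),\qquad X'=(h\cdot1^n,\ hu',\ 2+h^2w_2,\dots,M+h^2w_M),$$
and put $\Phi_j=\sum_l\psi_j(X_l)-\sum_l\psi_j(X'_l)$. The quantities $\Phi_0/h$, $\Phi_1/h^2$ and $\Phi_m/h^2$ are polynomials in $h,u,u',w$. At $h=0$ they equal, respectively,
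$$\Pi(0)(u-u'-n),\qquad\tfrac12\Pi(0)(u^2-u'^2-n),\qquad-m^2w_m.$$

These expressions vanish at $u=(1+n)/2$, $u'=(1-n)/2$, $w=0$. Their Jacobian there is nonsingular, because $u-u'=n\ne0$. The implicit function theorem gives a solution with small $h>0$. Then $X/h$ and $X'/h$ have equal power sums up to order $M+1$, which proves b). ∎

Matched moments make the unlabeled arrival times hard to distinguish.

**Lemma 6.** Assume Condition S, and let $1\le r\le2M+1$. Let $X,X'\in\mathbb R^m$ be bounded random vectors giving equal expectations to all symmetric polynomials of degree less than $r$. Send pulses at times $\theta X_1,\dots,\theta X_m$, and let $f$ be the density of their arrival times listed in uniformly random order. Define $\tilde f$ likewise from $X'$. Then, as $\theta\downarrow0$,
$$\int\big(\sqrt f-\sqrt{\tilde f}\,\big)^2=O(\theta^{2r}).$$

*Proof.* We have $f(y)=\mathbb E\,Q(\theta,y,X)$, where
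$$Q(s,y,X)=\frac1{m!}\sum_\pi\prod_jg(y_j-sX_{\pi(j)}).$$
The $l$th derivative in $s$ at $s=0$ is a symmetric polynomial of degree at most $l$ in $X$. So the Taylor expansions of $f$ and $\tilde f$ agree below order $r$.

By Condition S, $\varphi=g^{1/p}$ is Lipschitz. Choose $C_3>0$ so that a shift by $s$ times any entry of $X$ or $X'$ changes $\varphi$ by at most $C_3\theta$ whenever $0\le s\le\theta$. Let
$$\Omega=\{y:\ \varphi(y_j)\ge2C_3\theta\text{ for all }j\}\subseteq[0,\tau]^m.$$
On $\Omega$, these shifts change each $\varphi(y_j)$ by a factor between $\frac12$ and $\frac32$. Condition S and Taylor's theorem give
$$f(y)\ge c\prod_jg(y_j),\qquad|f(y)-\tilde f(y)|\le C\theta^r\,\frac{\prod_jg(y_j)}{\min_j\varphi(y_j)^r}.$$
Since $2r\le p$, we get $(\sqrt f-\sqrt{\tilde f})^2\le(f-\tilde f)^2/f=O(\theta^{2r})$ uniformly on $\Omega$.

Given its sending time, each arrival is supported on an interval of length $\tau$. Its density is at most $(3C_3\theta)^p$ wherever $\varphi<2C_3\theta$. So the complement of $\Omega$ has probability $O(\theta^p)$ under both laws, and it contributes $O(\theta^{2r})$ to the integral. ∎

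**Theorem 3.** Assume Conditions S and V, and let $0<\beta<\frac13$. Suppose a mechanism is $\beta$-stable against a class of attacks. Suppose also that it achieves $\Pr(\delta(k)\le\varepsilon)\ge1-\beta$ under every attack in that class and all initial offsets satisfying (1). Then, for all sufficiently small $\varepsilon$,
$$k\ge c\,\varepsilon^{-(4M+2)}\ \text{ for colluding attacks},\qquad k\ge c\,\varepsilon^{-(2M+4)}\ \text{ for non-colluding attacks}.$$
Neither $c>0$ nor the threshold on $\varepsilon$ depends on the mechanism.

*Proof.* Put $\theta=2\varepsilon$ and $n=d(v)-M$. For colluding attacks, take $a,b$ from Lemma 5a), redrawn independently in each round, and put $r=2M+1$. For non-colluding attacks, take the fixed vectors of Lemma 5b) and put $r=M+2$. Consider three scenarios.

*Scenario 1:* All legitimate offsets are 0. In round $j$, the attackers $F$ fire at times $j+\theta a_1,\dots,j+\theta a_M$.

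*Scenario 2:* Oscillator $v$ has offset 0, and all other legitimate offsets are $\theta$. In round $j$, the attackers $F$ fire at times $j+\theta b_1,\dots,j+\theta b_M$.

*Scenario 3:* This is Scenario 2, except that $v$ is also an attacker and fires at the integers.

For small $\theta$, all these attacks are stealthy. Scenario 3 is admissible by Condition V. In the non-colluding case, every attacker simply fires with period 1. Scenarios 1 and 3 start synchronized.

For each scenario, consider the *frozen* execution in which every legitimate oscillator keeps its initial offset. Let $\mathcal D_i$ be the event that the rule of oscillator $i$, fed with the frozen arrivals, departs from this schedule before time $k+\frac12$. The real and frozen executions agree until the first departure. So the probability of some departure before that time is the same in both.

The frozen pulses of Scenarios 2 and 3 have the same law. Stability in Scenario 3 therefore gives
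$$\Pr\nolimits_2\Big(\bigcup_{i\notin F\cup\{v\}}\mathcal D_i\Big)\le\beta.$$

In each frozen round, the neighbors of $v$ fire with offsets $\theta(0^n,a)$ in Scenario 1 and $\theta(1^n,b)$ in Scenario 2. The rounds are independent. Squared Hellinger distance is subadditive over independent rounds, and Hellinger distance bounds total variation. Lemma 6 and stability in Scenario 1 give
$$\Pr\nolimits_2(\mathcal D_v)\le\beta+C\sqrt{k+1}\,\theta^r.$$

If no oscillator departs in Scenario 2, then $\delta(k)=2\varepsilon$. Hence
$$1-\beta\le2\beta+C\sqrt{k+1}\,(2\varepsilon)^r,$$
and $k\ge c\,\varepsilon^{-2r}$ for small $\varepsilon$. ∎

**Remark 3.** If at most $M$ attackers are allowed in the whole network, as in [1], Theorem 3 remains true for $\beta<1/(M+3)$. Replace Scenario 3 by $M+1$ scenarios, in each of which one vertex $s\in F\cup\{v\}$ is legitimate with offset $\theta$. Every oscillator outside $F\cup\{v\}$ is non-adjacent to some such $s$, and its frozen view in that scenario is the same as in Scenario 2. The first probability bound becomes $(M+1)\beta$.

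Finally, we exhibit networks on which all the bounds meet. Start from the complete graph and select vertices $s_0,\dots,s_M$. Split the other vertices into $M+1$ classes whose sizes differ by at most one, and delete the edges between $s_j$ and class $j$. Call the result $G_{N,M}$.

**Corollary 2.** Let $M\ge2$, let $N$ be sufficiently large, and assume (1), Condition S and $0<\beta<\frac13$. On $G_{N,M}$, consider the least number of rounds in which a $\beta$-stable mechanism can guarantee error $\varepsilon$ with probability $1-\beta$. As $\varepsilon\to0$, this number is $\Theta(\varepsilon^{-(4M+2)})$ with collusion and $\Theta(\varepsilon^{-(2M+4)})$ without.

*Proof.* For large $N$,
$$d\ge N-\lceil N/(M+1)\rceil\ge\lfloor2N/3\rfloor\ge\lfloor N/2\rfloor+4M.$$
So Theorems 1 and 2 apply. Condition V holds with $v=s_0$ and $F=\{s_1,\dots,s_M\}$, so Theorem 3 applies as well. ∎

These graphs also satisfy the degree condition of [1] for $M$ colluding attackers. Table 1 collects the results.

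**Table 1.** Rounds needed to reach error $\varepsilon$ under (1).

| Pulses and attackers | Graphs for the upper bound | Upper bound | Lower bound (stable mechanisms, Conditions S and V) |
|---|---|---|---|
| Labeled, colluding | $(2M+1)$-robust | $O(\varepsilon^{-2})$ | Not considered |
| Unlabeled, non-colluding | $d\ge\lfloor2N/3\rfloor$, $N\ge N_0(M)$ | $O(\varepsilon^{-(2M+4)})$ | $\Omega(\varepsilon^{-(2M+4)})$ |
| Unlabeled, colluding | $(2M+1)$-robust | $O(\varepsilon^{-(4M+2)})$ | $\Omega(\varepsilon^{-(4M+2)})$ |

## VII. Conclusions

With drift-free clocks and a known mean delay, random delays and stealthy attackers impose no error floor on a $(2M+1)$-robust PCO network that starts within the range (1). Their cost is time. Where our bounds meet, each additional attacker raises the exponent by four with collusion and by two without it.

The results concern the dependence on $\varepsilon$. The constants are very large, and no practical performance is claimed. The lower bounds do not cover complete graphs, uniform delays, or mechanisms allowed to perturb a synchronized network. The optimal non-colluding exponent on sparse robust graphs also remains open.
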